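# Primal–dual fast gradient method with a model and false oracle answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex problems with functional constraints whose objective is available through a $(\delta,L)$-model. Tyurin proved that a fast gradient method with such a model reaches a duality gap $O(LR^2/N^2+N\delta)$ after $N$ steps. His theorem needs every oracle answer to be a valid model. We allow $K$ answers, at positions unknown to the method, to be arbitrary. For each fixed $\gamma>0$ and $K+1\le N^{1-\gamma}$, we obtain with $N$ oracle calls a duality gap of order
$$\frac{LR^2}{N^2}+R\sqrt{\frac{L\delta(K+1)}{N}}+\delta$$
for any norm and prox-function, and we prove a matching lower bound. For every $K=o(N)$ the loss is a factor $N^{o(1)}$. The main tool also strengthens the theorem when all answers are true. At the same accelerated rate, the dual solution can be recovered from a few models, and from a single one if $\delta=0$.

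**Keywords:** fast gradient method, model of a function, primal–dual method, false answers, lower bounds.

## Introduction

A primal–dual method returns an approximate solution together with multipliers that prove its accuracy. The $(\delta,L)$-model [2], which extends the $(\delta,L)$-oracle [3], allows one such method to cover smooth, composite and minimax problems. The main theorem of Tyurin [1, Theorem 2] bounds the duality gap of an adaptive fast gradient method with a model by
$$\frac{R^2}{A_N}+\frac{2}{A_N}\sum_{k=0}^{N-1}A_{k+1}\delta_k,\qquad A_N\gtrsim \frac{N^2}{L}.$$
Intermediate step sizes [4, 5] avoid the accumulation of errors and give the order $LR^2/N^2+R\sqrt{L\delta/N}+\delta$. Later work treats inexact auxiliary problems [6], optimized constants [7], accuracy certificates [8, 9], and faster rates on $\ell_p$ balls [10]. All these guarantees require each answer of the oracle to satisfy its error bound.

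In this paper $K$ of the $N$ answers may violate both inequalities in the definition of a model by any amount. The only protection for accelerated methods known to us is to repeat every call about $K+1$ times, which turns $LR^2/N^2$ into $LR^2(K+1)^2/N^2$. Online methods that filter outliers [11] give the nonaccelerated order $N^{-1/2}+K/N$ for Lipschitz losses. We show that the factor $(K+1)^2$ can be removed. For example, when $\delta=0$ and $K=N^{0.9}$, repetition gives $N^{-0.2}$, while our method gives $N^{-2}$. The method adapts to $L$, and its guarantee contains the inequalities of [1] as a special case.

The difficulty is that the usual certificate is a combination of all $N$ models, so checking it costs as much as computing it. We compress it into one model at a constant-factor cost. In Euclidean smooth problems this can be done by making the gradient small [15, 16]; for non-Euclidean gradient norms see [17, 18]. For an arbitrary prox-function, feasible set and model, we know only the regularization device of [14], which loses a logarithm. Our construction uses nested contractions of the feasible set. Like recursive regularization [19, 16], it solves a sequence of increasingly well-conditioned problems. We then check the compressed certificates on several time scales. A bounded number of lies is a classical assumption in search problems [12], and checking and repeating nested blocks is an idea from interactive coding [13].

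## Primal–dual method with a one-model certificate

Throughout, a convex function on a closed convex set is understood to be finite and lower semicontinuous there. Let $f,f_1,\dots,f_m$ be convex on a closed convex set $\widetilde Q\subset\mathbb R^n$, and let $F=(f_1,\dots,f_m)$. The problem and its dual function are
$$f(x)\to\min_{x\in Q},\qquad Q=\{x\in\widetilde Q: F(x)\le0\},$$
$$g(z)=\sup_{x\in\widetilde Q}\,[-f(x)-\langle z,F(x)\rangle],\qquad z\in\mathbb R^m_+.$$
We write $x(z)$ for a point attaining the supremum. For $x\in Q$, the gap $f(x)+g(z)$ bounds both the primal and the dual error.

Fix a norm and a prox-function $d$ that is 1-strongly convex on $\widetilde Q$ and differentiable at the starting point $x_0\in Q$. Put
$$V(x,x_0)=d(x)-d(x_0)-\langle\nabla d(x_0),x-x_0\rangle.$$
As in [1], we assume that strongly convex auxiliary problems are solved exactly, and that such problems over $Q$ have Lagrange multipliers. The latter holds, for example, under Slater's condition. Complexity means the number of oracle calls.

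**Definition 1.** A $(\delta,L)$-model of $f$ assigns to each $y\in Q$ a convex function $\ell_y$ on $\widetilde Q$ such that
$$\ell_y\le f\ \text{ on }\widetilde Q,\qquad f(x)\le \ell_y(x)+\frac L2\|x-y\|^2+\delta\quad\text{for }x\in Q. \tag{1}$$

In the notation of [1], $\ell_y(x)=f_\delta(y)+\psi_\delta(x,y)$. The lower bound is stated there on $Q$, but the proof of the gap estimate uses it on $\widetilde Q$.

**Definition 2.** An *oracle with $K$ false answers*, called at $y\in Q$, returns $\ell_y$ in all but at most $K$ calls of the run. In those calls it returns an arbitrary convex function on $\widetilde Q$. Their positions and contents are chosen by an adversary who knows the method.

The method knows $K$ and $\delta$ and can test whether two answers coincide. False answers are dealt with in the next section. Here we prepare the tools.

**Definition 3.** A *$\mu$-task* is a triple $(S,\varphi,h)$, where $S\subset Q$ is nonempty, closed and convex, $\varphi$ is convex on $S$, and $h$ is $\mu$-strongly convex on $S$ with $\min_S h=0$. An *$e$-solution* of the task is a pair $(p,y)\in S\times Q$ such that
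$$f(p)+\varphi(p)\le\min_S\,(\ell_y+\varphi+h)+e. \tag{2}$$

The functions $\varphi$ and $h$ are known to the method. Since $f(p)-\delta\le\ell_p(p)\le f(p)$, inequality (2) can be checked up to $\delta$ from the two models $\ell_y$ and $\ell_p$.

**Lemma 1.** *For a $\mu$-task with $\mu\ge L$, the points $y=\arg\min_S h$ and $p=\arg\min_S(\ell_y+\varphi+h)$ form a $\delta$-solution.*

*Proof.* Strong convexity gives $h(p)\ge\frac L2\|p-y\|^2$. Hence $f(p)\le\ell_y(p)+h(p)+\delta$ by (1). ∎

The following scheme combines the contracting proximal step of [20] with the intermediate weights of [4].

**Algorithm 1 (accelerated scheme).**

*Input:* a 1-task $(S,\varphi,\omega_0)$, a parameter $q\in[1,\infty]$, and numbers $\mu_1,\dots,\mu_M>0$.

Start from $A_0=0$ and $x_0=\arg\min_S\omega_0$. For $k=1,\dots,M$:

1. Set
$$\alpha_k=\frac1{\mu_k}\min\Big\{\frac{1+\sqrt{1+4\mu_kA_{k-1}}}{2},\,q\Big\},\qquad A_k=A_{k-1}+\alpha_k,\qquad B_k=\mu_k\alpha_k^2.$$
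2. For $v\in S$ define
$$\pi_k(v)=x_{k-1}+\frac{\alpha_k}{B_k}(v-x_{k-1}),\qquad h_k(\pi_k(v))=\frac{\omega_{k-1}(v)-\min_S\omega_{k-1}}{B_k}.$$
3. Obtain a solution $(p_k,y_k)$ of the task $(\pi_k(S),\varphi,h_k)$, together with $\ell_{y_k}$.
4. Set $\omega_k=\omega_{k-1}+\alpha_k(\ell_{y_k}+\varphi)$ and $x_k=x_{k-1}+\frac{B_k}{A_k}(p_k-x_{k-1})$.

*Output:* $x_M$.

The number $\alpha_k$ lies between $1/\mu_k$ and the positive root of $\mu_k\alpha^2=A_{k-1}+\alpha$. Therefore $\alpha_k\le B_k\le A_k$, so $\pi_k(S)\subset S$ and $x_k\in S$. The function $h_k$ is strongly convex with constant $B_k/\alpha_k^2=\mu_k$, so step 3 poses a $\mu_k$-task. When the minimum in step 1 is attained by its first term,
$$B_k=A_k,\qquad \sqrt{A_k}-\sqrt{A_{k-1}}\ge\frac{\alpha_k}{2\sqrt{A_k}}=\frac1{2\sqrt{\mu_k}}. \tag{3}$$

**Lemma 2.** *If step 3 always returns an $e$-solution, then $\Phi=f+\varphi$ satisfies*
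$$A_M\Phi(x_M)\le\min_S\omega_M+e\sum_{k=1}^MB_k.$$

*Proof.* Apply (2) at the point $\pi_k(v)$, where $v\in S$. Convexity of $\ell_{y_k}+\varphi$ and the inequality $\ell_{y_k}\le f$ give
$$\begin{aligned}
B_k\Phi(p_k)&\le B_k(\ell_{y_k}+\varphi)(\pi_k(v))+\omega_{k-1}(v)-\min_S\omega_{k-1}+B_ke\\
&\le(B_k-\alpha_k)\Phi(x_{k-1})+\omega_k(v)-\min_S\omega_{k-1}+B_ke.
\end{aligned}$$
Minimize over $v$ and add $(A_k-B_k)\Phi(x_{k-1})$ to both sides. By convexity of $\Phi$,
$$A_k\Phi(x_k)\le A_{k-1}\Phi(x_{k-1})+\min_S\omega_k-\min_S\omega_{k-1}+B_ke.$$
Summing over $k$ proves the lemma. ∎

**Corollary 1.** *Let $(S,\varphi,H)$ be a $(4\mu'/M^2)$-task. From $e$-solutions of $M$ tasks with constant $\mu'$ one obtains a point $a\in S$ with*
$$f(a)+\varphi(a)\le\min_S\,(f+\varphi+H)+Me.$$

*Proof.* Run Algorithm 1 with $\omega_0=M^2H/(4\mu')$, $\mu_k\equiv\mu'$ and $q=\infty$, and put $a=x_M$. By (3), $A_M\ge M^2/(4\mu')$ and $\sum_kB_k\le MA_M$. Now use Lemma 2 and $\omega_M\le\omega_0+A_M(f+\varphi)$. ∎

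Corollary 1 relies on $M$ models. The next algorithm replaces them by one. Let $b\ge1$ be a power of two, and define $I$ by $2^I=2b^2$. Put $\sigma_0=0$ and, for $0\le i<I$,
$$\theta_i=\min\{i+1,\,I-i\},\qquad M_i=\big\lceil6\theta_i2^{(I-i)/2}\big\rceil,\qquad \eta_i=\frac1{18\theta_i^2},\qquad \sigma_{i+1}=\sigma_i+2\eta_i.$$

**Algorithm 2 (compression).**

*Input:* a $\mu$-task $(S,\varphi,h)$ and a solver for $b^2\mu$-tasks.

Once the points $a_0,\dots,a_{i-1}\in S$ are known, define for $w\in S$
$$P_i(w)=2^{-i}\Big(w+\sum_{k<i}2^ka_k\Big),\qquad S_i=P_i(S),\qquad H_i(P_i(w))=2^{-i}h(w).$$

1. For $i=0,\dots,I-1$, obtain $a_i\in S_i$ by applying Corollary 1, with $M=M_i$ and $\mu'=b^2\mu$, to
$$\big(S_i,\ \varphi+(\sigma_i+\eta_i)H_i,\ \eta_iH_i\big).$$
2. Obtain a solution $(a_I,y)$ of the task $(S_I,\ \varphi+\sigma_IH_I,\ H_I/2)$.

*Output:* $(a_0,y)$.

**Theorem 1.** *Algorithm 2 poses at most $120b$ tasks, each with constant $b^2\mu$. If all of them receive $e$-solutions, then its output is a $234b^2e$-solution of $(S,\varphi,h)$.*

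*Proof.* The point $P_i(w)$ is a convex combination of points of $S$, so $S_i\subset S$. The function $H_i$ is $2^i\mu$-strongly convex. Since
$$\frac{4b^2}{M_i^2}=\frac{2^{I+1}}{M_i^2}\le2^i\eta_i,$$
Corollary 1 applies in step 1. The task in step 2 has constant $2^{I-1}\mu=b^2\mu$.

We have $M_i\le7\theta_i2^{(I-i)/2}$ and $\sum_{s\ge1}s2^{-s/2}=4+3\sqrt2<8.25$. Using $\theta_i\le i+1$ in the first sum below and $\theta_i\le I-i$ in the second, we get
$$\sum_{i<I}M_i\le116\,b,\qquad \sum_{i<I}2^{i+1}M_i\le116\cdot2^I,\qquad \sigma_I\le\frac29\sum_{s\ge1}\frac1{s^2}<\frac12. \tag{4}$$
Thus at most $116b+1\le120b$ tasks are posed.

Put $\Phi=f+\varphi$ and write $a_i=P_i(w_i)$ with $w_i\in S$. Corollary 1 gives, for $i<I$ and $x\in S_i$,
$$\Phi(a_i)+(\sigma_i+\eta_i)H_i(a_i)\le\Phi(x)+\sigma_{i+1}H_i(x)+M_ie.$$
Since $P_{i+1}(w)=\frac12(P_i(w)+a_i)$, we have $a_{i+1}=P_i\big(\frac{w_i+w_{i+1}}2\big)$. Take $x=a_{i+1}$, multiply by $2^{i+1}$ and use convexity of $h$:
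$$\begin{aligned}
2^{i+1}\big(\Phi(a_i)-\Phi(a_{i+1})\big)&\le\sigma_{i+1}\big(h(w_i)+h(w_{i+1})\big)-2(\sigma_i+\eta_i)h(w_i)+2^{i+1}M_ie\\
&=\sigma_{i+1}h(w_{i+1})-\sigma_ih(w_i)+2^{i+1}M_ie.
\end{aligned}$$
Summing over $i<I$ and using (4), we obtain
$$\Phi(a_0)+\sum_{i<I}2^i\Phi(a_i)\le2^I\Phi(a_I)+\sigma_Ih(w_I)+116\cdot2^Ie. \tag{5}$$

Now fix $w\in S$. Apply (2) for the task of step 2 at the point $P_I(w)$, and multiply by $2^I$:
$$\begin{aligned}
2^I\Phi(a_I)+\sigma_Ih(w_I)&\le2^I(\ell_y+\varphi)(P_I(w))+(\sigma_I+\tfrac12)h(w)+2^Ie\\
&\le\sum_{i<I}2^i\Phi(a_i)+(\ell_y+\varphi)(w)+h(w)+2^Ie.
\end{aligned}$$
The second line uses convexity of $\ell_y+\varphi$, together with $\ell_y\le f$, $h\ge0$ and $\sigma_I<\frac12$. Substitute this into (5). The sums cancel, leaving
$$\Phi(a_0)\le(\ell_y+\varphi+h)(w)+117\cdot2^Ie.$$
Since $w$ is arbitrary and $2^I=2b^2$, the theorem follows. ∎

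## Fast primal–dual method with false answers

Let $\mathrm{Ask}(y,c)$ call the oracle at $y$ until some answer has appeared $c$ times, and return that answer. It receives at most $c$ true answers. If its result is false, it has received at least $c$ false answers.

Fix a power of two $b$ and a depth $J\ge0$. For $0\le j\le J$ put
$$e_j=2\delta\,(240b^2)^j,\qquad c_j=(240b)^j\Big\lceil\frac{K+1}{(240b)^J}\Big\rceil.$$
Note that $K<c_J\le K+(240b)^J$.

**Algorithm 3: $\mathrm{Solve}_j(S,\varphi,h)$.** Repeat the following *round of level $j$*.

1. If $j=0$, set $y=\arg\min_Sh$, $\ell=\mathrm{Ask}(y,c_0)$ and $p=\arg\min_S(\ell+\varphi+h)$. If $j\ge1$, obtain $(p,y)$ from Algorithm 2 with the solver $\mathrm{Solve}_{j-1}$, and set $\ell=\mathrm{Ask}(y,c_j)$.
2. Set $\ell'=\mathrm{Ask}(p,c_j)$.
3. If
$$\ell'(p)+\varphi(p)\le\min_S\,(\ell+\varphi+h)+e_j-\delta, \tag{6}$$
return $(p,y)$, with $\ell$ in the role of $\ell_y$. Otherwise the round *fails*.

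False answers are convex functions, and the returned point $p$ always lies in $S$. Hence every task that arises is well defined and has the stated strong convexity constant, whatever the oracle does.

**Algorithm 4 (fast primal–dual method).**

*Input:* $x_0$, $L_0>0$, $M$, $q$, $b$, $J$.

Run $M$ steps of Algorithm 1 on $(Q,0,V(\cdot,x_0))$, choosing $\mu_k$ as follows.

1. At step $k$, make *trials* $i=0,1,\dots$ with $L_k=2^{i-1}L_{k-1}$ and $\mu_k=L_k/b^{2J}$.
2. In each trial, apply $\mathrm{Solve}_J$ to the resulting task. Abort the trial as soon as more than $K/c_0$ rounds of level 0 have failed in it.
3. Accept the first trial that is not aborted.

*Output:* $x_M$ and a Lagrange multiplier $z$ of the problem
$$\frac1{A_M}\Big(\sum_{k=1}^M\alpha_k\ell_{y_k}(x)+V(x,x_0)\Big)\to\min_{x\in\widetilde Q,\ F(x)\le0}. \tag{7}$$

**Theorem 2.** *Let $L_0\le2L$, and suppose that the oracle gives at most $K$ false answers. Then Algorithm 4 makes at most*
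$$12\Big(2M+\log_2\frac{2L}{L_0}\Big)\big(K+(240b)^J\big)+(960b+5)K \tag{8}$$
*oracle calls. All the models in (7) are true, and*
$$f(x_M)\le\min_{x\in\widetilde Q}\Big[\frac1{A_M}\sum_{k=1}^M\alpha_k\ell_{y_k}(x)+\langle z,F(x)\rangle+\frac{V(x,x_0)}{A_M}\Big]+\frac{e_J}{A_M}\sum_{k=1}^MB_k. \tag{9}$$
*If $V(x(z),x_0)\le R^2$, then*
$$f(x_M)+g(z)\le\frac{R^2}{A_M}+\frac{e_J}{A_M}\sum_{k=1}^MB_k. \tag{10}$$
*If also $q\le M$, then*
$$f(x_M)+g(z)\le\frac{32LR^2}{Mq\,b^{2J}}+2q\,(240b^2)^J\delta. \tag{11}$$

*Proof.* Call a round *corrupted* if one of its own two calls of $\mathrm{Ask}$ returns a false answer. Calls made at lower levels are not counted here. Let $u_j$ be the number of corrupted rounds of level $j$ in the whole run. Different calls of $\mathrm{Ask}$ use different oracle calls, so
$$\sum_{j=0}^Jc_ju_j\le K. \tag{12}$$

We use three observations.

(a) If an uncorrupted round of level $j$ passes (6), it returns an $e_j$-solution with its true model. Indeed, $\ell=\ell_y$ and $f(p)\le\ell'(p)+\delta$.

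(b) An uncorrupted round of level $j\ge1$ that contains no corrupted round of level $j-1$ does not fail. By (a), all tasks posed by Algorithm 2 receive $e_{j-1}$-solutions with true models. By Theorem 1, $(p,y)$ is a solution with error $234b^2e_{j-1}\le e_j-\delta$. Since $\ell'(p)\le f(p)$, the test (6) holds.

(c) An uncorrupted round of level 0 on a task with constant at least $L$ does not fail. This follows in the same way from Lemma 1 and $e_0-\delta=\delta$.

*Number of trials.* Within a trial, the tasks of level 0 have constant $b^{2J}\mu_k=L_k$. If $L_k\ge L$, then (c) and (12) show that at most $K/c_0$ rounds of level 0 fail, so the trial is not aborted. By induction, every accepted value satisfies $L_k\le2L$. Step $k$ makes $2+\log_2(L_k/L_{k-1})$ trials, so the total number of trials is
$$T\le2M+\log_2(2L/L_0).$$

*Number of calls.* Let $r_j$ and $s_j$ be the numbers of started and failed rounds of level $j$. By (b), $s_j\le u_j+u_{j-1}$ for $j\ge1$. From (12) and the abort rule,
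$$\sum_{j=1}^Jc_js_j\le(1+240b)K,\qquad c_0s_0\le T(K+c_0)\le2c_JT. \tag{13}$$
Each call of $\mathrm{Solve}_j$ has at most one round that does not fail. Together with Theorem 1, this gives
$$r_J\le T+s_J,\qquad r_j\le120b\,r_{j+1}+s_j\quad(j<J).$$
These bounds hold for every initial part of the run, so the run terminates.

Put $W=\sum_jc_jr_j$. Since $120b\,c_j=c_{j+1}/2$, multiplying the last inequalities by $c_j$ and summing gives
$$W\le\frac W2+c_JT+\sum_{j=0}^Jc_js_j.$$
By (13), $W\le6c_JT+2(1+240b)K$. The run receives at most $2W$ true answers and $K$ false ones, which proves (8).

*Accuracy.* Since $c_J>K$, no round of level $J$ is corrupted. By (a), every accepted trial returns an $e_J$-solution with its true model. Lemma 2 therefore bounds $f(x_M)$ by the optimal value of (7) plus $e_J\sum_kB_k/A_M$. As $z$ is a multiplier of (7), this is (9). Taking $x=x(z)$ in (9) and using $\ell_{y_k}\le f$ gives (10).

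Finally, $\mu_k\le\bar\mu:=2L/b^{2J}$. By (3), each step either increases $\sqrt{A_k}$ by at least $1/(2\sqrt{\bar\mu})$ or increases $A_k$ by at least $q/\bar\mu$. One of these cases occurs at least $M/2$ times. For $q\le M$ it follows that
$$A_M\ge\min\Big\{\frac{M^2}{16\bar\mu},\frac{Mq}{2\bar\mu}\Big\}\ge\frac{Mq\,b^{2J}}{32L}.$$
Since also $B_k\le q\alpha_k$, inequality (11) follows from (10). ∎

## Analysis of the results

For $K=0$, $J=0$ and $q=\infty$ we have $e_J=2\delta$, $\mu_k=L_k$ and $B_k=A_k$. Then (9) and (10) are the two inequalities of [1, Theorem 2] with $\delta_k\equiv\delta$. Using a different accuracy $\delta_k$ at each outer step does not change the proof.

We now choose the parameters, taking $L_0=L$. As in [1], the bounds below hold whenever $V(x(z),x_0)\le R^2$. This is automatic if $V(\cdot,x_0)\le R^2$ on $\widetilde Q$. When $\delta=0$, the parameters do not depend on $R$.

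**Lemma 3.** *Let $M,J\ge1$ be integers and let $X\ge1$. Algorithm 4 can be run with $M$ steps and at most*
$$36M(K+X)+\big(4\max\{240,X^{1/J}\}+5\big)K$$
*oracle calls so that*
$$f(x_M)+g(z)\le64\cdot480^{2J}\Big(\frac{LR^2}{M^2X^2}+R\sqrt{\frac{L\delta}M}+\delta\Big).$$

*Proof.* Any $Y\in[1,MX^2]$ can be written as $Y=qZ^2$ with $q\in[1,M]$ and $Z\in[1,X]$. If $Z\ge240^J$, use depth $J$ and the largest power of two $b$ with $(240b)^J\le Z$. Then $b^J\ge Z/480^J$. If $Z<240^J$, use depth 0 and $b=1$.

In both cases (8) gives the stated number of calls, and (11) gives
$$f(x_M)+g(z)\le32\cdot480^{2J}\Big(\frac{LR^2}{MY}+Y\delta\Big).$$
Choose $Y$ as the point of $[1,MX^2]$ nearest to $R\sqrt{L/(M\delta)}$, with $Y=MX^2$ if $\delta=0$. The last bracket is then at most $2\delta$ at the left endpoint, $2R\sqrt{L\delta/M}$ in the interior, and $2LR^2/(MX)^2$ at the right endpoint. ∎

**Corollary 2.** *There is an absolute constant $C$ with the following property. Let $N\ge2(K+1)$ and*
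$$\nu=\frac{\ln N}{\ln\big(N/(K+1)\big)}.$$
*With at most $N$ calls of an oracle with $K$ false answers, one can find $\hat x\in Q$ and $z\ge0$ such that*
$$f(\hat x)+g(z)\le C^{\nu}\Big(\frac{LR^2}{N^2}+R\sqrt{\frac{L\delta(K+1)}N}+\delta\Big). \tag{14}$$
*If $K+1\le N^{1-\gamma}$, then $C^\nu\le C^{1/\gamma}$. If $K=o(N)$, then $C^\nu=N^{o(1)}$.*

*Proof.* Put $t=N/(K+1)$, so that $N=t^\nu$ and $\nu\ge1$.

Suppose $t\ge10^5$. Apply Lemma 3 with
$$M=\lfloor t/100\rfloor,\qquad X=K+1=t^{\nu-1},\qquad J=\lfloor2\nu\rfloor.$$
Then $\max\{240,X^{1/J}\}\le\sqrt t$, so the number of calls is at most $(72M+4\sqrt t+5)(K+1)\le N$. Since $M\ge t/101$ and $MX\ge N/101$, we obtain (14).

Suppose $t<10^5$. Then $N^2\le10^{10\nu}$, so a gap of $LR^2+\delta$ suffices. Obtain the true model at $x_0$ by $\mathrm{Ask}(x_0,K+1)$, using at most $2K+1$ calls. Apply Lemma 1 to $(Q,0,LV(\cdot,x_0))$, and take a multiplier of the minimization defining $p$. The argument for (10) gives the required gap.

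The last two assertions follow from the definition of $\nu$. ∎

The next statement concerns exactly the setting of [1], where the dual solution is assembled from all $N$ models.

**Corollary 3.** *Let $K=0$ and $1\le M\le N/36$. With at most $N$ calls, Algorithm 4 achieves*
$$f(x_M)+g(z)=O\Big(\frac{LR^2}{N^2}+R\sqrt{\frac{L\delta}M}+\delta\Big),$$
*with an absolute constant, and its certificate (9) contains only $M$ models.*

*Proof.* Apply Lemma 3 with $J=1$ and $X=N/(36M)$. ∎

In particular, if $\delta\le LR^2/N^4$, the multiplier of a single prox step with a single model gives the gap $O(LR^2/N^2)$. This holds for every prox-function, with no logarithmic loss.

We finish by showing that no term of (14) can be improved in general.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $L,R>0$, $\delta\ge0$ and $N\ge K+1$. Consider a deterministic method that makes at most $N$ calls at points of $Q$ and returns $\hat x\in Q$ and $z\ge0$. Then there are a Euclidean problem of sufficiently large dimension, with affine constraints and $V(\cdot,x_0)\le R^2$ on $\widetilde Q$, and an oracle with $K$ false answers, for which*
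$$f(\hat x)+g(z)\ge c\Big(\frac{LR^2}{N^2}+R\sqrt{\frac{L\delta(K+1)}N}+\delta\Big).$$
*If $N\le2K$, no finite guarantee is possible.*

*Proof.* Take $d=\frac12\|\cdot\|_2^2$ and $x_0=0$. It suffices to prove the bound for each term separately.

*The first term.* This is the classical lower bound [21, 22]. In sufficiently large dimension, every deterministic method with $N$ value-and-gradient calls has error at least $c'LR^2/N^2$ on some convex function with $L$-Lipschitz gradient and a minimizer of norm at most $R$. Here $c'>0$ is absolute. The linearizations of such a function form a $(0,L)$-model, and the gap is at least the primal error.

*The third term.* On $[-R,R]$, both functions $\frac\delta2(1\pm x/R)$ have the model $\ell_y\equiv0$. Any output has error at least $\delta/2$ on one of them.

*The second term.* Put
$$M=\Big\lceil\frac N{K+1}\Big\rceil,\qquad D=16M+1,\qquad\lambda=\sqrt{L\delta/2}.$$
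Let $\widetilde Q$ consist of the pairs $(x,\xi)\in\mathbb R^D\times\mathbb R^D$ with $\|x\|_2\le R$ and $\|\xi\|_2\le R$. Let $F=(\xi,-\xi)$, so that $Q$ is given by $\xi=0$. For a nonempty set $U\subset[D]=\{1,\dots,D\}$ define
$$f_U(x,\xi)=\lambda\max_{i\in U}\,(x_i-D\xi_i).$$
As the model at $(y,0)$, take the affine piece whose index is the smallest maximizer of $y_i$ over $U$. It is a minorant of $f_U$ on $\widetilde Q$. On $Q$ its error is at most
$$2\lambda\|x-y\|_2\le\frac L2\|x-y\|_2^2+\delta,$$
so (1) holds.

Run the method on $f_{[D]}$ with true answers. At most $M$ pieces are returned more than $K$ times. Choose a set $G$ of exactly $M$ indices that contains all of them. For each $i\notin G$, the same sequence of answers is admissible for $f_{[D]\setminus\{i\}}$: only the answers showing piece $i$ are false, and there are at most $K$ of these. The output is therefore the same on all these problems. Let $\varepsilon\ge0$ be the largest of its gaps on them, including the gap on $f_{[D]}$.

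Write $\langle z,F\rangle=\langle\zeta,\xi\rangle$. For every set $U$ under consideration, $|U|\ge16M$, so $f_U\ge-\lambda R/(4\sqrt M)$ on $Q$. Consequently,
$$f_U(x,\xi)+\langle\zeta,\xi\rangle\ge-E\quad\text{on }\widetilde Q,\qquad E:=\varepsilon+\frac{\lambda R}{4\sqrt M}. \tag{15}$$

For $i\notin G$, apply (15) with $U=[D]\setminus\{i\}$, $x=0$, and $\xi$ equal to $\pm R$ times the $i$-th coordinate vector. This gives $|\zeta_i|\le E/R$.

Next apply (15) with $U=[D]$ and
$$x=-\frac R{\sqrt M}\,\mathbf 1_G,\qquad \xi=\frac R{D\sqrt M}\,\mathbf 1_{[D]\setminus G}.$$
At this point all pieces equal $-\lambda R/\sqrt M$, and $\langle\zeta,\xi\rangle\le E$. Hence $\lambda R/\sqrt M\le2E$. Since $M\le2N/(K+1)$,
$$\varepsilon\ge\frac{\lambda R}{4\sqrt M}\ge\frac R8\sqrt{\frac{L\delta(K+1)}N}.$$

*The case $N\le2K$.* On $[-R,R]$, answer the first $K$ calls with the function $ax$ and the remaining calls with $-ax$. These answers are admissible for both objectives $\pm ax$. The output has error at least $aR$ on one of them, and $a>0$ is arbitrary. ∎

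## Conclusion

The accelerated primal–dual guarantee of [1] survives $N^{1-\gamma}$ arbitrary oracle answers, for any norm, prox-function and convex model. In this range, Corollary 2 and Theorem 3 determine the worst-case duality gap of deterministic methods up to a factor depending only on $\gamma$. False answers then affect only the order of the term $R\sqrt{L\delta(K+1)/N}$. When all answers are true, the same construction gives certificates with a prescribed small number of models.

The results count oracle calls, and the constants are large and have not been optimized. Our auxiliary problems contain sums of models and rescaled copies of the prox-function, so they can be harder than those in [1]. For affine models and the Euclidean prox-function, each of them is one projection onto $Q$. The method also relies on true answers at the same point being identical. We do not know whether the factor $C^\nu$ can be replaced by a constant when $K$ is a fixed small fraction of $N$.
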